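# The Price of Ignoring the Test Inputs: Tight Risk Bounds for Transductive Learning under Population Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive risk bounds of Zhu, Li and Liu deteriorate with the ratio $\kappa=N/m$ of population size to training size. We determine how much of this is necessary when entropy is bounded in the $L_2$ metric of the population, for bounded Lipschitz losses, $\kappa\ge2$ and fixed confidence. For entropy $\varepsilon^{-2\rho}$, $0<\rho<1$, every learner that ignores the test inputs has worst-case excess risk at least of order $\min\{1,\,m^{-1/(1+\rho)}(\kappa^\rho/\log\kappa)^{1/(1+\rho)}\}$, even on realizable problems. For convex classes with $\rho\neq1/2$, the factor involving $\kappa$ becomes $\kappa^{(2\rho-1)_+/(1+\rho)}$. For entropy $d\log(e/\varepsilon)$, $d\le m$, the cost is an additive term $(d/m)\log\log(e\kappa)$, which we prove necessary when $\log\log(e\kappa)\le e^d$. Empirical risk minimization and moment penalization attain these rates. In all three cases, a learner that sees the test inputs removes the dependence on $\kappa$.

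## 1 Introduction

In transductive learning, $m$ labeled examples are drawn without replacement from a population of size $N$, and the learner predicts on the remaining $u$ points. [Zhu et al., 2025] analyze empirical risk minimization (ERM) and moment penalization in this model. For metric entropy $\varepsilon^{-2\rho}$ and $u\ge m$, their bound on the test excess risk of ERM has order

$$\sqrt{\frac Nm}\,\sqrt{\frac{(\mathcal L^*)^{1-\rho}}{m}}+\frac{N^{\rho/(1+\rho)}}{m},\tag{1}$$

where $\mathcal L^*$ is the effective loss of the best hypothesis. Their bound for moment penalization has the same form, with the variance $\mathcal V^*$ in place of $\mathcal L^*$. Both terms grow with $N$, and one may suspect that this growth is an artifact.

The answer depends on the metric in the entropy condition, which that paper leaves unspecified. We take the $L_2$ metric of the population. It is the metric in which their analysis localizes, and a transductive learner can compute it before seeing any label. Our contributions, for bounded Lipschitz losses, $u\ge m$ and fixed confidence, are as follows.

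1. The factor $\sqrt{N/m}$ in (1) can be removed. The second term can be divided by $\log^{1/(1+\rho)}(eN/m)$. No learner that ignores the test inputs can improve the resulting bound, capped at 1, by more than a constant.

2. Convex classes have a phase transition. The population size costs nothing for $\rho<1/2$, and costs exactly a factor $(N/m)^{(2\rho-1)/(1+\rho)}$ for $\rho>1/2$. Under VC-type entropy it costs an iterated logarithm; this lower bound needs $\log\log(eN/m)\le e^d$.

3. Test inputs remove the cost. For general polynomial and VC-type classes, we also find the minimax rate when only some test inputs are inspected, with the same restriction on the VC-type lower bound.

## 2 Related Work

[Tolstikhin et al., 2014] brought local complexities to transduction, with multipliers $N/m$ and $N/u$. [Zhu et al., 2025] combined this approach with the peeling method of [Xu and Zeevi, 2024]. Variance penalization goes back to [Maurer and Pontil, 2009]. [Yang, 2023; Yang, 2026] removed the multipliers from bounds stated through fixed points of subsample complexities. Our examples show that, under population entropy, $N$ returns through those fixed points. [Tolstikhin and Lopez-Paz, 2016] gave transductive lower bounds in terms of VC dimension.

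With a known marginal, finite entropy suffices for learning [Benedek and Itai, 1991]. With an unknown marginal it does not [Dudley et al., 1994]. [Darnstädt et al., 2013; Golovnev et al., 2019] separated the two settings by hiding the target among many coordinates, and we borrow that device. We determine the exact size of the separation in a finite population, under entropy bounds at all scales.

Our transductive estimator estimates each link of a chain robustly, as in [Bartl and Mendelson, 2025]. The convex case uses the covering theorem of [Paouris and Pathak, 2026] and a dimension-halving argument in the spirit of [Milman and Pisier, 1987].

## 3 Preliminaries

### 3.1 Notation

Fix a population $((x_i,y_i))_{i\le N}$, in which inputs may repeat. A uniformly random set $S$ of $m$ indices is the training set. The other $u=N-m\ge m$ indices form the test set. Put

$$\kappa=N/m,\qquad \Lambda=\log(e\kappa).$$

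We write $E_N$ and $\hat E_m$ for population and training averages, and $\|f\|^2=E_Nf^2$.

The class $\mathcal W$ consists of $[0,1]$-valued predictors. We identify them with vectors in $[0,1]^N$ and assume that this set of vectors is closed. The loss is $\ell_w(i)=\varphi(w(x_i),y_i)\in[0,1]$, where $\varphi$ is 1-Lipschitz in its first argument. The population, training and test risks are $R_N,\hat R_m,R_u$. The population and training variances of $\ell_w$ are $V(w)$ and $\hat V(w)$. For a minimizer $w^*$ of $R_N$, set

$$\mathcal E_N(w)=R_N(w)-R_N(w^*),\qquad \mathcal E_u(w)=R_u(w)-\min_{\mathcal W}R_u,$$

$$\mathcal L^*=E_N\big[\ell_{w^*}-\inf_w\ell_w\big],\qquad \mathcal V^*=V(w^*).$$

**Definition 1 (Population entropy).** We assume $\log\mathcal N(\varepsilon,\mathcal W,\|\cdot\|)\le A\,H(\varepsilon)$ for $0<\varepsilon\le1$, where $A\ge1$, in one of three cases.

- **(P)** $H(\varepsilon)=\varepsilon^{-2\rho}$ with $0<\rho<1$.
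- **(C)** As in (P), with $\mathcal W$ convex and $\rho\ne1/2$.
- **(VC)** $H(\varepsilon)=d\log(e/\varepsilon)$ with an integer $1\le d\le m$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $\rho$, $A$ and the confidence parameter $\delta\in(0,1)$. We write $\alpha=1/(2\rho)$.

Let $\psi(v)=\sqrt{vH(\sqrt v)/m}$ on $(0,1]$, with $\psi(0)=0$ and $\psi(v)=\psi(1)$ for $v>1$. Let $r\in(0,1]$ solve $mr=H(\sqrt r)$. Then $\psi$ is nondecreasing and concave, and $\psi(v)\le\sqrt{rv}+r$. The central quantity $\Delta=\Delta(m,N)\gtrsim r$ is defined by the last column below.

| Case | $\psi(v)$ | $r$ | $\Delta(m,N)$ |
|---|---|---|---|
| (P) | $\sqrt{v^{1-\rho}/m}$ | $m^{-1/(1+\rho)}$ | $r\,(\kappa^\rho/\Lambda)^{1/(1+\rho)}$ |
| (C) | $\sqrt{v^{1-\rho}/m}$ | $m^{-1/(1+\rho)}$ | $r\,\kappa^{(2\rho-1)_+/(1+\rho)}$ |
| (VC) | $\asymp\sqrt{dv\log(e/v)/m}$ | $\asymp\frac dm\log\frac{em}d$ | $r+\frac dm\log\Lambda$ |

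**Definition 2 (Learners).** A learner knows $\mathcal W,N,H,A,\delta$, may randomize, and returns an element of $\mathcal W$. It is *inductive* if it sees only the labeled training set, and *transductive* if it also sees all test inputs. For $m\le k\le N/2$, a *$k$-input learner* sees the training set and $k-m$ uniformly chosen test inputs.

### 3.2 Empirical Process Tools

Let $\zeta_1,\dots,\zeta_N$ be independent, equal to each of $\pm1$ with probability $1/(2\kappa)$, and zero otherwise. Define

$$X_g=\frac1m\sum_i\zeta_ig_i,\qquad \mathfrak R(G)=\mathbb E\sup_{g\in G}|X_g|.$$

We use four known results.

**Fact 1** [Talagrand, 1996; Giné et al., 2000]. Let $\xi_i(g)$ be centered, bounded by $b$ and independent over $i$, with $\sum_i\mathrm{Var}\,\xi_i(g)\le s^2$ for all $g$. Then $Z=\sup_g|\sum_i\xi_i(g)|$ satisfies $(\mathbb EZ^t)^{1/t}\le C(\mathbb EZ+s\sqrt t+bt)$ for $t\ge1$.

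**Fact 2** (contraction) [Ledoux and Talagrand, 1991]. Applying 1-Lipschitz maps that fix 0 to the coordinates increases $\mathfrak R$ by at most a factor 2.

**Fact 3** [Paouris and Pathak, 2026, Theorem 1.1 and (4)]. For every symmetric convex body $\mathcal K\subset\mathbb R^n$ there is a centered ellipsoid $\mathcal D$ of equal volume with the following property. For every $t>0$, at most $e^t$ translates of $C\sqrt{(n/t)\log(e+n/t)}\,\mathcal D$ cover $\mathcal K$.

**Fact 4** [Schütt, 1984]. The unit $\ell_1$ ball $B_1^K$ is covered by $e^t$ Euclidean balls of radius $C\sqrt{\log(e+K/t)/t}$ if $1\le t\le K$, and of radius $CK^{-1/2}e^{-t/K}$ if $t\ge K$.

**Lemma 1.** Let $t\ge1$, and let $\|g\|\le\sigma$ for all $g\in G$.

(a) We have $\mathbb E\sup_G|(\hat E_m-E_N)g|\le5\mathfrak R(G)$. If $|g|\le b$ on $G$, then with probability at least $1-e^{-t}$,
$$\sup_G|(\hat E_m-E_N)g|\lesssim\mathfrak R(G)+\sigma\sqrt{t/m}+bt/m.$$

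(b) If $\log|G|\le t$ and $|g|\le1$ on $G$, then
$$\mathfrak R(G)\lesssim\sigma\sqrt{\frac tm}+\frac{t}{m\log(e+t/(m\sigma^2))}.$$

(c) If $\log|G|\le t$, then $\mathfrak R(G)\lesssim\sigma\sqrt{\kappa t/(m\Lambda)}$.

(d) If $G$ lies in an $n$-dimensional subspace, then $\mathfrak R(G)\le\sigma\sqrt{n/m}$.

For a single function, (a) and (d) give Bernstein's inequality. All proofs are in the Appendix.

## 4 Upper Bounds for Empirical Risk Minimization and Moment Penalization

### 4.1 Localized Convergence

For $t\ge H(1)$, let $\varepsilon(t)=H^{-1}(t)$. Choose a map $\pi^t:\mathcal W\to\mathcal W$ with at most $e^{At}$ values and $\|w-\pi^tw\|\le\varepsilon(t)$. In every case,

$$\sum_{j\ge0}\varepsilon(2^jt)\sqrt{2^jt}\lesssim\varepsilon(t)\sqrt t.\tag{2}$$

Put $t_j=2^jmr$, $\varepsilon_j=\varepsilon(t_j)$ and $\pi_j=\pi^{t_j}$, so that $\varepsilon_0=\sqrt r$. The links $h_j(w)=\pi_{j+1}w-\pi_jw$ take at most $e^{3At_j}$ values, are bounded by 1, and have norm at most $2\varepsilon_j$. Let $\beta_j=\mathfrak R\{h_j(w):w\in\mathcal W\}$.

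**Lemma 2.** In all three cases, $\Gamma:=\mathfrak R\{w-\pi_0w:w\in\mathcal W\}\lesssim\Delta$. In cases (P) and (VC), moreover, $\sum_j\beta_j\lesssim\Delta$.

**Theorem 1.** Under Definition 1, with probability at least $1-\delta$, every $w\in\mathcal W$ satisfies

$$|\hat R_m(w)-R_N(w)|\lesssim\psi(V(w))+\Delta,\qquad \hat V(w)+\Delta\asymp V(w)+\Delta.\tag{3}$$

### 4.2 Excess Risk Bounds

Let $\hat w_{\rm ERM}$ minimize $\hat R_m$. Let $\hat w_{\rm MP}$ minimize $\hat R_m+\lambda\psi(\hat V)$, where $\lambda$ is a sufficiently large constant.

**Theorem 2.** Under Definition 1, with probability at least $1-\delta$,

$$\mathcal E_N(\hat w_{\rm ERM})+\mathcal E_u(\hat w_{\rm ERM})\lesssim\psi(\mathcal L^*)+\Delta,\qquad \mathcal E_N(\hat w_{\rm MP})\lesssim\psi(\mathcal V^*)+\Delta.$$

**Remark 1.** In case (P), the bound (1) equals $\sqrt\kappa\,\psi(\mathcal L^*)+\Lambda^{1/(1+\rho)}\Delta$, so both terms improve. In case (VC), the term of order $d\log N/m$ in Theorems 5 and 10 of [Zhu et al., 2025] becomes $\frac dm(\log\frac{em}d+\log\Lambda)$. As in their Theorem 8, our variance-dependent bounds concern $\mathcal E_N$.

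## 5 Lower Bounds

**Theorem 3.** Fix a case of Definition 1, with $A$ at least a constant depending only on $\rho$. Let $v\in[0,1]$ and $m\le k\le N/2$. For each statement below there are a class and a family of populations, with binary labels and absolute loss, that satisfy Definition 1 and $\mathcal L^*,\mathcal V^*\le v$. For every learner of the stated kind, the inequality holds on some population in the family with probability at least an absolute constant $\delta_0>0$.

(a) For transductive learners, $\min\{\mathcal E_N,\mathcal E_u\}\gtrsim\psi(v)+r$.

(b) For $k$-input learners, assuming $\log\Lambda\le e^d$ in case (VC),
$$\min\{\mathcal E_N,\mathcal E_u\}\gtrsim\min\{1,\ \psi(v)+r+\Delta(k,N)\}.$$

**Remark 2.** With $k=m$ and fixed $\delta<\delta_0$, part (b) shows that Theorem 2 is minimax optimal among inductive learners. Part (a) is a standard hypercube argument. The new content is the term $\Delta$. Its dependence on $N$ already appears when $\mathcal L^*=\mathcal V^*=0$, and also binds improper learners. The examples select one of many binary features in cases (P) and (VC), and a convex combination of such features in case (C).

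**Remark 3.** In these examples the loss class has the same entropy as $\mathcal W$. Hence the $N$-free first bound in Theorem 4 of [Zhu et al., 2025] cannot hold with the population metric. We do not contradict it under the stronger assumption that the entropy bound holds on every training sample. Likewise, (VC) is an entropy condition and does not bound the VC dimension by $d$.

## 6 Upper Bounds with Test Inputs

Let $[a]_\tau$ denote $a$ clipped to $[-\tau,\tau]$, and put $\tau_j=\varepsilon_j\sqrt{m/t_j}$. A transductive learner can construct the maps $\pi_j$, and hence

$$\tilde R(w)=\hat R_m(\pi_0w)+\sum_{j\ge0}\hat E_m\big[\ell_{\pi_{j+1}w}-\ell_{\pi_jw}\big]_{\tau_j},\qquad \tilde V(w)=\hat V(\pi_0w).\tag{4}$$

Let $\tilde w_1$ minimize $\tilde R$, and let $\tilde w_2$ minimize $\tilde R+\lambda\psi(\tilde V)$, each up to an additive error $r$.

**Theorem 4.** (a) Under Definition 1, with probability at least $1-\delta$,

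$$\mathcal E_N(\tilde w_1)+\mathcal E_u(\tilde w_1)\lesssim\psi(\mathcal L^*)+r,\qquad \mathcal E_N(\tilde w_2)\lesssim\psi(\mathcal V^*)+r.$$

(b) In cases (P) and (VC), for $m\le k\le N/2$, there are $k$-input learners satisfying these bounds with $r+\Delta(k,N)$ in place of $r$.

**Remark 4.** Both parts match Theorem 3. For example, take a realizable problem in case (P) with $\rho=1/2$ and $N\asymp m^3\log^2m$. The inductive minimax error is a constant, whereas the transductive one has order $m^{-2/3}$. We make no claim of computational efficiency.

## 7 Conclusion

Under population entropy, the dependence on $N$ in the bounds of [Zhu et al., 2025] is partly removable and partly intrinsic to inductive learning. We have identified the intrinsic part and shown that test inputs eliminate it. Three rates remain undetermined here: convex classes at $\rho=1/2$, convex classes with $\rho>1/2$ and only some test inputs, and case (VC) when $\log\Lambda>e^d$.

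## Appendix

Constants absorb the division of $\delta$ among a bounded number of events. We pass between internal and external covers by doubling the radius.

### A Proof of Lemma 1

(a) Let $S$ index the $m$ largest $\zeta_i$, with ties broken at random. Then $S$ is uniform. By symmetry, $\mathbb E[\zeta_i\mid S]$ equals a constant $a$ on $S$. Since $\mathbb E\sum_i\zeta_i=0$, it equals $-am/u$ off $S$. Hence

$$\mathbb E[X_g\mid S]=a\,(N/u)\,(\hat E_m-E_N)g.$$

The sum of the $m$ largest $\zeta_i$ is at least the sum of the maxima of $m$ disjoint groups of size $\lfloor\kappa\rfloor$. Therefore

$$a\ge1-\Big(1-\frac1{2\kappa}\Big)^{\lfloor\kappa\rfloor}-(2\kappa)^{-\lfloor\kappa\rfloor}\ge1-e^{-1/3}-\frac1{16}>\frac15.$$

By Jensen's inequality, every $L_t$ norm of $\sup_G|(\hat E_m-E_N)g|$ is at most five times that of $\sup_G|X_g|$. Since $\mathbb EX_g^2=\|g\|^2/m$, Fact 1 and Markov's inequality finish the proof.

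(b) We have $\mathbb Ee^{\theta\zeta_i}=1+(\cosh\theta-1)/\kappa\le\exp(\theta^2e^{|\theta|}/(2\kappa))$. The usual bound for a finite maximum gives, for $\theta>0$,

$$m\mathfrak R(G)\le2t/\theta+\theta e^\theta m\sigma^2/2.$$

Put $p=t/(m\sigma^2)$. Take $\theta=\sqrt p$ if $p\le1$, and $\theta=\frac12\log(e+p)$ otherwise.

(c) We use a bound of the type in [Kearns and Saul, 1998]: $\mathbb Ee^{\theta\zeta_i}\le e^{2\theta^2/\Lambda}$. For $|\theta|\ge\Lambda/2$ this follows from $|\zeta_i|\le1$. For smaller $|\theta|$ it follows from the bound in (b), because $e^{\Lambda/2}/\kappa=e^{1-\Lambda/2}\le2/\Lambda$. Thus $m\mathfrak R(G)\le2t/\theta+2\theta N\sigma^2/\Lambda$. Optimize over $\theta$.

(d) For an orthonormal basis $f_1,\dots,f_n$, we have $\sup_G|X_g|\le\sigma(\sum_jX_{f_j}^2)^{1/2}$ and $\mathbb EX_{f_j}^2=1/m$. ∎

### B Proof of Lemma 2

Since $w-\pi_0w=\sum_jh_j(w)$, we have $\Gamma\le\sum_j\beta_j$. Write $p=2^j$.

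**Case (P).** Here $\varepsilon_j^2=rp^{-2\alpha}$ and $t_j=mrp$. Lemma 1(b) and (c) give

$$\beta_j\lesssim r\min\Big\{\frac p{\log(ep)},\ p^{1/2-\alpha}\sqrt{\kappa/\Lambda}\Big\}.$$

Split the sum at $p_*=(\kappa\Lambda)^{\rho/(1+\rho)}$, for which $\log(ep_*)\asymp\Lambda$. Since $\alpha>1/2$, both parts are $O(rp_*/\Lambda)=O(\Delta)$.

**Case (VC).** Here $\varepsilon_j^2=re^{-2(p-1)t_0/d}$ and $t_0\ge d$. For $j\ge1$ we have $t_j/(m\varepsilon_j^2)\ge e^{t_j/d}$. Lemma 1(b) gives $\beta_0\lesssim r$ and $\beta_j\lesssim r\sqrt p\,e^{-p}+d/m$. Lemma 1(c) gives $\beta_j\lesssim r\sqrt{\kappa p}\,e^{-p}$. Use the first bound for $p\le\Lambda$ and the second for $p>\Lambda$. The sum is $O(r+\frac dm\log\Lambda)$.

**Case (C).** Let $F=\{f\in\mathcal W-\mathcal W:\|f\|\le\sqrt r\}$, so that $\Gamma\le\mathfrak R(F)$. This set is symmetric, convex and contained in $[-1,1]^N$. For $t\ge1$, it is covered by $e^{2At}$ balls of radius $2t^{-\alpha}$.

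*Step 1: an orthogonal decomposition.* We claim that the identity is a sum of orthogonal projections $\Pi_n$, $n=1,2,4,\dots$, of rank at most $n$, with the following property. For every $t>0$, the set $\Pi_nF$ is covered by $e^t$ balls of radius $O(\eta_n(t))$, where

$$\eta_n(t)=n^{1/2-\alpha}\sqrt{\log(e+n/t)/t}.$$

Embed the space in a Euclidean space whose dimension is a power of two, and halve the dimension repeatedly. The extra coordinates can be discarded afterwards, which increases no norm or rank.

Suppose the current subspace has dimension $n\ge2$. Let $\mathcal K$ be the projection of $F$ onto it, enlarged by a ball of radius $n^{-\alpha}$. Take $\mathcal D$ from Fact 3. With $t=n$, that fact gives $\mathrm{vol}(\mathcal D+\mathcal K)\le e^{Cn}\mathrm{vol}(\mathcal K)$. By a packing argument, $e^{Cn}$ translates of $2\mathcal K$ cover $\mathcal D$. Consequently $e^{C'n}$ balls of radius $O(n^{-\alpha})$ cover $\mathcal D$.

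Project $\mathcal D$ onto its $n/2$ longest axes and compare volumes. The shortest of these semi-axes has length $O(n^{-\alpha})$. Let $\Pi_n$ project onto the span of the other $n/2$ axes. Then $\Pi_n\mathcal D$ has radius $O(n^{-\alpha})$, and Fact 3 gives the required covers. Continue with the span of the long axes. Finally, let $\Pi_1$ project onto the remaining line, where the claim is immediate.

*Step 2: bounded representatives.* The projections need not preserve boundedness, so we choose representatives inside $F$. Given numbers $a_n>0$, cover $\Pi_nF$ at level $t=a_n$. The common refinement of these covers partitions $F$ into at most $\exp(\sum_na_n)$ cells. Pick one point in each cell, and let $f'$ be the point picked in the cell of $f$. Put $F'=\{f':f\in F\}$ and $G_n=\{\Pi_n(f-f'):f\in F\}$. Then

$$\mathfrak R(F)\le\mathfrak R(F')+\sum_n\mathfrak R(G_n).$$

Moreover, $0\in G_n\subset2\Pi_nF$, and $G_n$ has radius $O(\eta_n(a_n))$. If $\sum_na_n\lesssim Pt_0$ with $P\ge1$, Lemma 1(b) gives

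$$\mathfrak R(F')\lesssim rP/\log(eP).\tag{5}$$

*Step 3: $\rho<1/2$, so $\alpha>1$.* For $n\le t_0$, use no cover. By Lemma 1(d), these indices contribute $O(\sum_{n\le t_0}\sqrt{rn/m})=O(r)$. For $n=pt_0>t_0$, take $a_n=t_0p^{1-\alpha}$. Then (5) applies with $P=1$. Since $t_0^{1/2-\alpha}/\sqrt m=r$, Lemma 1(d) gives

$$\mathfrak R(G_n)\lesssim\eta_n(a_n)\sqrt{n/m}\lesssim r\,p^{(1-\alpha)/2}\sqrt{\log(ep)}.$$

The sum over $n$ is $O(r)$.

*Step 4: $\rho>1/2$, so $1/2<\alpha<1$.* Put $s=m\Delta$ and $K=s\kappa$. Substituting the definition of $\Delta$ gives

$$sK^{\alpha-1/2}=\sqrt N.\tag{6}$$

Write $n=pK$ and $t=\omega s\Lambda$. Then $\log(e+n/t)\le\Lambda\log(e+p/\omega)$. Together with (6), this yields

$$\eta_n(t)\sqrt{n/m}\le\Delta\,p^{1-\alpha}\sqrt{\log(e+p/\omega)/\omega},\tag{7}$$

$$\eta_n(t)\sqrt{\kappa t/(m\Lambda)}\le\Delta\,p^{1/2-\alpha}\sqrt{\log(e+p/\omega)}.\tag{8}$$

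Take $a_n=s\Lambda p^{1-\alpha}$ for $p\le1$, and $a_n=s\Lambda/p$ for $p>1$. Then $\sum_na_n\lesssim s\Lambda$. Since $s/t_0$ is a fixed positive power of $\kappa$, (5) gives $\mathfrak R(F')\lesssim s/m=\Delta$.

For $p\le1$, Lemma 1(d) and (7) give $\mathfrak R(G_n)\lesssim\Delta p^{(1-\alpha)/2}$.

For $p>1$, chain $G_n$ from the origin through its nets at levels $t=2^ia_n$, stopping when $\omega\in[p,2p)$. There are $O(\log(ep))$ levels. A net with $e^t<2$ can be taken to be $\{0\}$ and contributes nothing. By Lemma 1(c) and (8), every other level contributes $O(\Delta p^{1/2-\alpha}\sqrt{\log(ep)})$. By Lemma 1(d) and (7), the final remainder contributes $O(\Delta p^{1/2-\alpha})$. Thus

$$\mathfrak R(G_n)\lesssim\Delta\,p^{1/2-\alpha}\log^{3/2}(ep).$$

Both series over $n$ sum to $O(\Delta)$. ∎

### C Proofs of Theorems 1 and 2

The proof of Theorem 1 uses only that the loss is 1-Lipschitz and bounded by 1 in absolute value. It therefore also applies to the shifted loss $\ell^\circ_w=\ell_w-\inf_{w'}\ell_{w'}$.

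**Proof of Theorem 1.** *Step 1: the coarse net.* Let $\mathcal W_0=\pi_0\mathcal W$ and $g_w=\ell_w-R_N(w)$. Then $\|g_w\|^2=V(w)$ and $\|g_w-g_{w'}\|\le\|w-w'\|$.

For $v\in\{1,\frac12,\frac14,\dots\}$ with $v\ge r$, let $G_v=\{g_c:c\in\mathcal W_0,\ V(c)\le v\}$. Chain $g_c$ through the points $g_{\pi^tc}$ at levels $t=2^iH(\sqrt v)\le t_0$, ending at $g_c$. The first point has norm at most $2\sqrt v$. The links at level $t$ number at most $e^{Ct}$ and have norm $O(\varepsilon(t))$. Since $t\le m\varepsilon(t)^2$ at these levels, Lemma 1(b) and (2) give $\mathfrak R(G_v)\lesssim\psi(v)$.

Apply Lemma 1(a) to $G_v$ with $t=H(\sqrt v)+\log(C/\delta)$. Since $\sum_ve^{-H(\sqrt v)}\lesssim1$, a union bound gives

$$|\hat R_m(c)-R_N(c)|\lesssim\psi(V(c))+r\qquad(c\in\mathcal W_0).\tag{9}$$

Bernstein's inequality and a union bound over $\mathcal W_0$ give $|\hat E_mg_c^2-V(c)|\lesssim\sqrt{rV(c)}+r$. Also $(\hat E_mg_c)^2\lesssim r$ by (9). Hence

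$$\hat V(c)+r\asymp V(c)+r\qquad(c\in\mathcal W_0).\tag{10}$$

*Step 2: the cells.* Fix $c\in\mathcal W_0$. The classes $\{\ell_w-\ell_c:\pi_0w=c\}$ and $\{(w-c)^2:\pi_0w=c\}$ have radius at most $\sqrt r$. By Fact 2, their complexities are $O(\Gamma)$. Apply Lemma 1(a) with $t=At_0+\log(C/\delta)$, and take a union bound over $c$. By Lemma 2, for all $w$,

$$|(\hat E_m-E_N)(\ell_w-\ell_{\pi_0w})|\lesssim\Delta,\qquad \hat E_m(w-\pi_0w)^2\lesssim\Delta.$$

Standard deviation is a seminorm. So replacing $w$ by $\pi_0w$ changes $\sqrt V$ by at most $\sqrt r$, and changes $\sqrt{\hat V}$ by $O(\sqrt\Delta)$. Combining this with (9) and (10) proves (3). ∎

**Proof of Theorem 2.** Call a pair $(\tilde R,\tilde V)$ *$D$-accurate*, where $D\gtrsim r$, if (3) holds with $\tilde R,\tilde V,D$ in place of $\hat R_m,\hat V,\Delta$. We prove the bounds for any such pair. Theorem 2 is the case $D=\Delta$.

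*Variance.* Concavity of $\psi$ and $\psi(D)\lesssim D$ give, for large enough $\lambda$,

$$R_N(w)-CD\le\tilde R(w)+\lambda\psi(\tilde V(w))\le R_N(w)+C(\psi(V(w))+D).$$

Comparing the penalized minimizer with $w^*$ gives $\mathcal E_N\lesssim\psi(\mathcal V^*)+D$.

*Effective loss.* Apply accuracy to $\ell^\circ$. The shift does not change risk differences. Since $0\le\ell^\circ_w\le1$, its variance is at most $\mathcal L^*+\mathcal E_N(w)$. Subadditivity of $\psi$ and $\psi(a)\le\sqrt{ra}+r$ yield

$$|\tilde R(w)-\tilde R(w^*)-\mathcal E_N(w)|\le\tfrac12\mathcal E_N(w)+C(\psi(\mathcal L^*)+D).\tag{11}$$

A minimizer of $\tilde R$ therefore has $\mathcal E_N\lesssim\psi(\mathcal L^*)+D$.

*Test risk.* We have $R_u-R_N=-\frac mu(\hat R_m-R_N)$, and $\frac mu\Delta\le2\Delta/\kappa\lesssim r$. By Theorem 1, (11) thus holds for $R_u$ with $D=r$. Applying it to $w$ and to a minimizer of $R_u$ gives

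$$\mathcal E_u(w)\le\tfrac32\mathcal E_N(w)+C(\psi(\mathcal L^*)+r)\qquad\text{for all }w.\tag{12}$$

This completes the proof. ∎

### D Proof of Theorem 3

It suffices to treat each term separately and use the example for the largest. We draw the population at random; averaging then gives a fixed bad population. We repeatedly use that a variable $Y\in[0,Q]$ with $\mathbb EY\ge cQ$ satisfies $\mathbb P(Y\ge cQ/2)\ge c/2$.

#### D.1 The terms $r$ and $\psi(v)$

For $v'\in(0,1]$, take $K=\lfloor H(\sqrt{v'})\rfloor$ *atoms* of $n$ points each, with $Kn\le v'N$. The points of atom $a$ share the input $a$. All other points have input 0 and label 0. Let $\mathcal W$ contain all functions vanishing at 0, with values in $[0,1]$ in case (C) and in $\{0,1\}$ otherwise.

One ball covers $\mathcal W$ when $\varepsilon\ge\sqrt{v'}$. For smaller $\varepsilon$, the entropy is at most $K\log2$ in the binary case and $K\log(3\sqrt{v'}/\varepsilon)$ in case (C). Both are $O(H(\varepsilon))$. Every loss vanishes outside the atoms, so $\mathcal L^*,\mathcal V^*\le v'$. Each atom contributes a nonnegative amount to both excess risks.

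*The term $r$.* Take $v'=r$ and $n=\lfloor\kappa/2\rfloor$. Label each atom by one independent fair bit, so that $\mathcal L^*=\mathcal V^*=0$. An atom misses the training set with probability at least $1/2$. Given this, the learner's loss on it is at least $1/2$ with probability at least $1/2$. Such an atom contributes at least $n/(2N)\ge1/(8m)$. Both excess risks are therefore $\gtrsim K/m\asymp r$ with constant probability.

*The term $\psi(v)$.* We may assume $v\ge C_0r$ for a large constant $C_0$, since otherwise $\psi(v)\lesssim r$. Take $v'=v$ and $n=\lfloor vN/K\rfloor$. An atom has on average $\mu=n/\kappa\asymp vm/K$ training points, and $\mu\ge10^4$ if $C_0$ is large. Put $\gamma=1/(2\sqrt\mu)$, so that $\gamma n\ge\sqrt\mu$.

Give each atom an independent fair sign $\theta$. Given $\theta$, let its signed labels $2y_i-1$ be independent with mean $\theta\gamma$. Write $\Sigma$ and $\Sigma'$ for their sums over the atom's training and test points.

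With probability at least an absolute constant, the atom has at most $3\mu/2$ training points and $|\Sigma|\le\sqrt\mu/16$. Indeed, the first event has probability at least $1/3$. For fair signs, the second has constant conditional probability, by Chebyshev's inequality and unimodality of the binomial law. On both events, the likelihood ratio of biased to fair signs lies between two absolute constants.

On these events, each value of $\theta$ has posterior probability bounded below. So $\theta(2\hat w(a)-1)\le0$ with constant probability. The atom has at least $n/4$ test points. Given $\theta$ and the training data, $\theta\Sigma'\ge\gamma n/4-2\ge\gamma n/5$ with probability at least $1/2$, because a binomial median is within 1 of the mean. In that event $\theta(\Sigma+\Sigma')\ge\gamma n/8$ as well, and the atom contributes at least $\gamma n/(16N)$ to both excess risks.

With constant probability, both excess risks are therefore $\gtrsim K\gamma n/N\asymp\sqrt{vK/m}\asymp\psi(v)$. This proves (a).

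#### D.2 The term $\Delta$

We treat $k=m$. For general $k$, reveal the labels of all $k$ inspected points and use the same construction with $k$ in place of $m$. The construction is realizable, and the errors it produces lie outside the inspected set.

**Lemma 3 (Planting).** Let $s\ge1$ be an integer. Take at most $e^s$ disjoint blocks of indices, each of size at most $s\kappa$, with total size $Q$. Split each block into atoms of size at most $\kappa/2$. Let $T$ be the set of binary vectors that vanish outside the blocks, are constant on atoms, and equal 1 on at most $8s$ atoms of each block.

Then there are a class $\mathcal W$ and a random population with label vector $y\in\{0,1\}^N$ such that, on the population, $y\in\mathcal W\subset T\cup\{y\}$. Every inductive learner, proper or not, has loss at least $1/2$ on at least $Q/20$ test points with probability at least $1/10$.

*Proof.* Let $M=25|T|$, and let $\mathcal W$ consist of the coordinate maps on $\{0,1\}^M$. Let $y$ be an independent fair bit on each atom, and zero elsewhere. Form an $M\times N$ matrix with independent uniform rows from $T$, and replace one uniformly chosen row by $y$. The input $x_i$ is column $i$.

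Call an index $i$ in a block *hidden* if its atom has no training point and every block has fewer than $8s$ training points. A given block violates the second condition with probability at most $(e/8)^{8s}\le e^{-8s}$. So $i$ is hidden with probability at least $1/2-e^{-7}>0.49$.

Condition on a training set for which $i$ is hidden, and put $I=S\cup\{i\}$. For every $y$, a uniform element of $T$ agrees with $y$ on $I$ with some probability $\nu\ge1/|T|$. Compare the law of the columns in $I$ with their law when no row is replaced. The likelihood ratio is

$$\frac{\#\{\text{rows agreeing with }y\text{ on }I\}}{M\nu}.$$

Under the second law, its variance is at most $1/(M\nu)\le1/25$. The total variation distance is therefore at most $1/10$.

When no row is replaced, $y_i$ is a fair bit independent of the training data and of $x_i$. In the actual model, the loss at $i$ is therefore at least $1/2$ with conditional probability at least $0.4$. The expected number of such test points exceeds $0.19Q$, and their number is at most $Q$. The claim follows. ∎

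Thus $\mathcal L^*=\mathcal V^*=0$ and $\min\{\mathcal E_N,\mathcal E_u\}\ge Q/(40N)$ with probability at least $1/10$. It remains to choose blocks satisfying Definition 1. We use that a set of size $K\ge s$ has at most $\exp(Cs\log(eK/s))$ subsets of size at most $8s$.

**Case (P).** Take $s=\lceil m\min\{1,\Delta\}\rceil$, so that $s\le m$ and $s\lesssim m\Delta$. Use one block of $K=\lfloor s\kappa\rfloor$ singleton atoms. Then $Q/N\gtrsim\min\{1,\Delta\}$.

For $\varepsilon\ge\sqrt{8s/N}$, the points $0$ and $y$ cover $T\cup\{y\}$. For smaller $\varepsilon$, the relation $s^{1+\rho}\lesssim N^\rho/\Lambda$ gives

$$\log(|T|+1)\lesssim s\Lambda\lesssim(N/s)^\rho\lesssim\varepsilon^{-2\rho}.$$

**Case (C).** If $\rho<1/2$, then $\Delta=r$ and D.1 suffices. Otherwise define $s$ and $K$ as above, using the value of $\Delta$ for case (C). Replace $\mathcal W$ by its convex hull. The error bound persists because Lemma 3 allows improper learners.

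On the population, the hull lies in $[0,1]y+8sB_1^K$. By Fact 4 and $\alpha>1/2$, the set $8sB_1^K$ is covered by $e^t$ balls of $\|\cdot\|$-radius

$$O\big(sK^{\alpha-1/2}N^{-1/2}\,t^{-\alpha}\big),\qquad t\ge1.$$

This is $O(t^{-\alpha})$, by (6) and $s\lesssim m\Delta$. The segment adds only $O(\log(2/\varepsilon))$ to the entropy.

**Case (VC).** If $\kappa<4$, then $\Delta\asymp r$ and D.1 suffices. Otherwise take $s=d$ and

$$J=\big\lfloor\min\{m/d,\ \log_2\log_2\kappa,\ e^d\}\big\rfloor\ge1.$$

For $1\le j\le J$, let block $j$ consist of $d\,2^{2^j}$ atoms of size $\lfloor\kappa\,2^{-2^j}\rfloor$. Each block has between $d\kappa/2$ and $d\kappa$ points, so the blocks fit in the population. Since $\log\Lambda\le e^d$,

$$Q/N\ge Jd/(2m)\gtrsim\min\{1,(d/m)\log\Lambda\}.$$

The restrictions of $T$ to block $j$ number at most $\exp(Cd\,2^j)$, and have squared norm at most $8\cdot2^{-2^j}$. Given $\varepsilon$, keep the blocks with $2^{2^j}\le16/\varepsilon^2$ and set the others to zero. The squared error is at most $\varepsilon^2$. The number of resulting vectors is at most $\exp(Cd\log(e/\varepsilon))$. Adding $y$ completes the cover and the proof of (b). ∎

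### E Proof of Theorem 4

By the proof of Theorem 2, including (12), it suffices to construct accurate pairs. The arguments below also apply to $\ell^\circ$, which shifts $\tilde R$ by a quantity independent of $w$.

(a) Let $g=\ell_{\pi_{j+1}w}-\ell_{\pi_jw}$. Clipping changes its population mean by at most $\|g\|^2/\tau_j\le4\varepsilon_j\sqrt{t_j/m}$. Apply Bernstein's inequality with $t=4At_j+\log(C/\delta)$, and take a union bound over all links and levels. This gives

$$|(\hat E_m-E_N)[g]_{\tau_j}|\lesssim\varepsilon_j\sqrt{t_j/m}+\tau_jt_j/m\lesssim\varepsilon_j\sqrt{t_j/m}.$$

By (2), these errors sum to $O(r)$. Together with (9), (10) and $\|w-\pi_0w\|\le\sqrt r$, this shows that the pair (4) is $r$-accurate.

(b) If $k<2m$, use Theorem 2, since $\Delta(k,N)\asymp\Delta(m,N)$. Otherwise let $U$ be the set of $k$ inspected indices, with average $E_U$, and put $\Delta_k=\Delta(k,N)$.

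We claim that, with probability at least $1-\delta$, there is a map $w\mapsto w'\in[0,1]^U$ such that:

(i) $\sup_wE_U|w-w'|\lesssim\Delta_k$;

(ii) the class $\{w'\}$ has entropy $O(H(\varepsilon))$ in the $L_2$ metric of $U$.

For this claim only, define $t_j,\varepsilon_j,\pi_j,h_j,\tau_j,\beta_j$ with $k$ in place of $m$. Let $w'$ be $\pi_0w+\sum_j[h_j(w)]_{\tau_j}$, clipped to $[0,1]$.

Pointwise, $|w-w'|\le\sum_j(|h_j(w)|-\tau_j)_+$. Lemma 1(a), Fact 2, (2) and Lemma 2 give

$$\mathbb E\sup_wE_U|w-w'|\lesssim\sum_j(\varepsilon_j^2/\tau_j+\beta_j)\lesssim\Delta_k.$$

Markov's inequality proves (i).

For (ii), Bernstein's inequality and a union bound give, for all links and levels,

$$E_U[h_j(w)]_{\tau_j}^2\lesssim\varepsilon_j^2+\tau_j\varepsilon_j\sqrt{t_j/k}+\tau_j^2t_j/k\lesssim\varepsilon_j^2.$$

Truncating the series after $j$ terms thus gives a cover of size $e^{Ct_j}$ and radius $O(\varepsilon_j)$. For the coarser levels $t=2^{-i}t_0\ge H(1)$, Bernstein's inequality and a union bound give $E_U(c-\pi^tc)^2\lesssim\varepsilon(t)^2$ for all $c\in\pi_0\mathcal W$. So $\pi^t\mathcal W$ is a cover of radius $O(\varepsilon(t))$. Since $H(\varepsilon/C)\lesssim H(\varepsilon)$, this proves (ii).

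Properties (i) and (ii) involve only the inspected inputs. The learner chooses any map with these properties, by a rule that ignores which points of $U$ are labeled. It then computes (4) for the class $\{w'\}$, with $U$ as the population, and assigns the resulting values to $w$.

Given $U$, the training set is a uniform subset of $U$. By part (a), the computed pair is $r$-accurate for the risks and variances of $w'$ on $U$. By (i), passing from $w'$ to $w$ changes risks by $O(\Delta_k)$ and standard deviations by $O(\sqrt{\Delta_k})$. Finally, Theorem 1 with sample size $k$ compares $U$ with the whole population. The pair is therefore $(r+\Delta_k)$-accurate. ∎
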